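\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\btheta}{\bm\theta}
\newcommand{\bphi}{\bm\phi}
\newcommand{\bpsi}{\bm\psi}
\newcommand{\bPhi}{\bm\Phi}
\newcommand{\bPsi}{\bm\Psi}
\newcommand{\bSigma}{\bm\Sigma}
\newcommand{\bTheta}{\bm\Theta}
\def\bb{\mathbf b}\def\eb{\mathbf e}\def\fb{\mathbf f}\def\gb{\mathbf g}
\def\hb{\mathbf h}\def\ob{\mathbf o}\def\rb{\mathbf r}\def\ub{\mathbf u}
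\def\vb{\mathbf v}\def\wb{\mathbf w}\def\xb{\mathbf x}\def\yb{\mathbf y}
\def\zb{\mathbf z}\def\Ab{\mathbf A}\def\Db{\mathbf D}\def\Eb{\mathbf E}
\def\Gb{\mathbf G}\def\Hb{\mathbf H}\def\Ib{\mathbf I}\def\Mb{\mathbf M}
\def\Qb{\mathbf Q}\def\Ub{\mathbf U}\def\Vb{\mathbf V}\def\Wb{\mathbf W}
\def\Xb{\mathbf X}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{A Short Proof of the Regret Bound for\\ Neural Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural Thompson Sampling (NeuralTS) explores in a contextual bandit by adding Gaussian noise to the predictions of a deep ReLU network. Zhang, Zhou, Li and Gu proved that its regret is $\tilde O(\tilde d\sqrt T)$, where $\tilde d$ is an effective dimension and $T$ is the number of rounds. We give a short and self-contained proof of their theorem. Exploration is handled by one application of Markov's inequality, training by one contraction estimate, and the stability of the network's gradients by one resolvent identity. No result on bandits or on overparameterized networks is assumed.
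\end{abstract}

\section{Introduction}

In a contextual bandit, an agent repeatedly chooses one of $K$ arms on the basis of their feature vectors and sees only the reward of the chosen arm. Thompson Sampling \citep{thompson} makes this choice by drawing a plausible reward for every arm and taking the largest. Its regret was bounded for linear rewards by \citet{agrawal} and for rewards of small RKHS norm by \citet{chowdhury}.

\citet{zhang} extended these guarantees to deep ReLU networks trained by gradient descent. Their proof divides the arms into saturated and unsaturated ones, and carries an additive approximation error through the confidence bounds, the optimism estimate and a martingale argument. It consists of eleven lemmas and imports six more about wide networks from \citet{allenzhu}, \citet{cao} and \citet{zhou}. The imported lemmas have long proofs of their own.

In this paper, we prove the same theorem with six lemmas in all, including everything that is needed about the network. The saving comes from three places.

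First, we compare the best mean reward with the largest \emph{predicted} reward. Their difference is known before the arms are sampled, and with constant probability it is at most the perturbation of the chosen arm. Markov's inequality then bounds the regret of a round. We do not classify the arms or condition on the samples being typical.

Second, we treat gradient descent as a perturbed contraction towards the ridge estimator. The posterior standard deviation is never much smaller than $(LT)^{-1/2}$ for a network of depth $L$, so it absorbs every approximation error at the cost of a constant factor. No error term reaches the regret analysis.

Finally, we stack all layers of the network into one triangular matrix. A bound on the small submatrices of its resolvent survives both a change of the weights and a change of a few activations. This one fact replaces the separate inductions for forward and backward stability. It also supplies the norm bound for a short proof that the tangent kernel concentrates.

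\paragraph{Notation:} We write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$, applied entrywise to vectors. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\vb\|_{\Vb}=(\vb^\top\Vb\vb)^{1/2}$. The letters $c,C$ denote positive absolute constants, and $\poly(\cdot)$ denotes a polynomial with absolute degree and coefficients.

\section{Problem Setting and Algorithm}

The contexts $\xb_{t,k}\in\RR^d$, for $t\in[T]$ and $k\in[K]$, are fixed in advance. We also list them as $\xb^1,\dots,\xb^{TK}$. In round $t$ the agent sees $\xb_{t,1},\dots,\xb_{t,K}$, pulls an arm $a_t$ and receives $r_t=h(\xb_{t,a_t})+\xi_t$, where $|h|\le1$. The regret is
\[
R_T=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_k h(\xb_{t,k})-h(\xb_{t,a_t}).
\]
This random sum is the quantity that \citet{zhang} bound with high probability.

The network has depth $L\ge2$ and even width $m$. It is given by
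\[
\yb_0=\xb,\qquad \zb_l=\Wb_l\yb_{l-1},\qquad \yb_l=\zb_l^+,\qquad f(\xb;\btheta)=\sqrt m\,\zb_L,
\]
where $\zb_1,\dots,\zb_{L-1}\in\RR^m$, $\zb_L\in\RR$, and $\btheta$ collects all entries of $\Wb_1,\dots,\Wb_L$. The gradient $\gb(\xb;\btheta)=\nabla_{\btheta}f(\xb;\btheta)$ is computed by back-propagation, with $\ind(z>0)$ as the derivative of $z^+$. The initial parameter $\btheta_0$ has
\[
\Wb_l=\diag(\bar\Wb_l,\bar\Wb_l)\quad(l<L),\qquad \Wb_L=(\bar\Wb_L,-\bar\Wb_L).
\]
The entries of $\bar\Wb_1,\dots,\bar\Wb_L$ are independent, with law $N(0,4/m)$ for $l<L$ and $N(0,2/m)$ for $l=L$. After round $t$ the network is trained on the loss
\begin{equation}\label{eq:loss}
\frac12\sum_{i=1}^t\big(f(\xb_{i,a_i};\btheta)-r_i\big)^2+\frac{m\lambda}2\|\btheta-\btheta_0\|^2.
\end{equation}
Algorithm~\ref{alg} gives the full procedure. Our proof allows gradient descent to start from either $\btheta_0$ or $\btheta_{t-1}$.

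\begin{algorithm}[ht]
\caption{NeuralTS \citep{zhang}}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $\btheta_0$ and set $\Ub_0=\lambda\Ib$
\FOR{$t=1,\dots,T$}
\STATE $\sigma_{t,k}^2=\lambda\|\gb(\xb_{t,k};\btheta_{t-1})\|^2_{\Ub_{t-1}^{-1}}/m$ for $k\in[K]$
\STATE Draw fresh independent $Z_{t,1},\dots,Z_{t,K}\sim N(0,1)$
\STATE Pull $a_t=\argmax_k\{f(\xb_{t,k};\btheta_{t-1})+\nu\sigma_{t,k}Z_{t,k}\}$ and observe $r_t$
\STATE Obtain $\btheta_t$ by $J$ steps of gradient descent on \eqref{eq:loss} with step size $\eta$
\STATE $\Ub_t=\Ub_{t-1}+\gb(\xb_{t,a_t};\btheta_t)\gb(\xb_{t,a_t};\btheta_t)^\top/m$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

Let $\cF_t$ be generated by $\btheta_0$ and by everything sampled or observed in the first $t$ rounds. The noise is a sub-Gaussian martingale difference sequence: for some $R>0$ and all $\mu\in\RR$,
\[
\EE[\exp(\mu\xi_t)\mid\cF_{t-1},a_t]\le\exp(\mu^2R^2).
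\]

To define the neural tangent kernel, let $(u,v)$ be jointly Gaussian, with standard normal marginals and correlation $\varrho$. Then \citep{cho}
\[
\kappa(\varrho):=2\EE[u^+v^+]=\frac{\sqrt{1-\varrho^2}+(\pi-\arccos\varrho)\varrho}{\pi},\qquad
\kappa'(\varrho)=2\Pr(u>0,v>0)=1-\frac{\arccos\varrho}{\pi}.
\]
In particular, $\kappa(1)=\kappa'(1)=1$, the function $\kappa$ is $1$-Lipschitz, and $\kappa'$ is H\"older continuous with exponent $1/2$. For contexts of unit norm, the definitions used by \citet{zhang} read as follows.

\begin{definition}[\citealp{jacot,cao}]
Set $\tilde\Hb^{(1)}_{ij}=\bSigma^{(1)}_{ij}=\langle\xb^i,\xb^j\rangle$ and
\[
\bSigma^{(l+1)}_{ij}=\kappa(\bSigma^{(l)}_{ij}),\qquad
\tilde\Hb^{(l+1)}_{ij}=\bSigma^{(l+1)}_{ij}+\kappa'(\bSigma^{(l)}_{ij})\,\tilde\Hb^{(l)}_{ij}.
\]
The neural tangent kernel matrix is $\Hb=(\tilde\Hb^{(L)}+\bSigma^{(L)})/2$. Its diagonal entries equal $(L+1)/2$.
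\end{definition}

\begin{definition}
Let $\Gamma=\log\det(\Ib+\Hb/\lambda)$. The effective dimension is $\tilde d=\Gamma/\log(1+TK/\lambda)$.
\end{definition}

\begin{assumption}\label{ass}
We have $\Hb\succeq\lambda_0\Ib$ for some $\lambda_0>0$. Every context has unit norm, and its first and second halves are equal.
\end{assumption}

Under this assumption every hidden layer has two equal halves at initialization, so $f(\xb^i;\btheta_0)=0$.

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, and let $\delta\in(0,1)$ and $C_1\in(0,1/3]$. Put $\hb=(h(\xb^i))_{i\le TK}$ and $B=\max\{1/(22\mathrm e\sqrt\pi),\sqrt{2\hb^\top\Hb^{-1}\hb}\}$. Run Algorithm~\ref{alg} with
\begin{gather*}
\lambda=1+1/T,\qquad \nu=B+R\sqrt{\tilde d\log(1+TK/\lambda)+2+2\log(1/\delta)},\\
\eta=C_1(m\lambda+mLT)^{-1},\qquad J\ge(1+LT/\lambda)\log(16\sqrt{LT})/C_1.
\end{gather*}
If $m\ge\poly(T,K,L,\log(1/\delta),\lambda_0^{-1})$, then with probability at least $1-\delta$,
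\[
R_T\le C(1+c_T)\,\nu\sqrt{LT}\Big(\sqrt{\tilde d\log(1+TK)}+\sqrt{\log(3/\delta)}\Big),
\]
where $c_T=\sqrt{4\log T+2\log K}$.
\end{theorem}

\begin{remark}
Theorem~3.5 of \citet{zhang} asserts that, for absolute constants $C_3$ and $C_4$,
\[
R_T\le C_3(1+c_T)\nu\sqrt{2\lambda L(\tilde d\log(1+TK)+1)T}+\big(4+C_4(1+c_T)\nu L\big)\sqrt{2\log(3/\delta)T}+5.
\]
This follows from Theorem~\ref{thm}, which has $\sqrt L$ in place of $L$ in the second term. They take $J=(1+LT/\lambda)(C_2+\log(T^3L\lambda^{-1}\log(1/\delta)))/C_1$. With $C_2=4$, this meets our requirement whenever $\log(1/\delta)\ge T^{-5/2}$. That range includes every $\delta\le0.9$ when $T\ge3$, and their bound is trivial when $T\le2$. Some such restriction is implicit in their statement, because their $J$ is negative for $\delta$ close to $1$.
\end{remark}

\begin{remark}
As in the original statement, the polynomial and the constant $C$ are left unspecified. We have not optimized them. Our estimates for the network decay like $m^{-1/32}$, whereas those quoted by \citet{zhang} decay roughly like $m^{-1/6}$. Our proof therefore produces a polynomial of higher degree than theirs.
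\end{remark}

\section{Proof of the Main Theorem}\label{sec:proof}

This section derives Theorem~\ref{thm} from four lemmas, which are proved in Appendix~\ref{app:a}. If $\nu>\sqrt T$, the theorem follows from $R_T\le2T$. We therefore assume $\nu\le\sqrt T$ throughout.

We rescale the parameter as $\wb=\sqrt m(\btheta-\btheta_0)$, with $\wb_t$ corresponding to $\btheta_t$, and write
\[
F(\xb;\wb)=f(\xb;\btheta),\qquad \bpsi(\xb;\wb)=\gb(\xb;\btheta)/\sqrt m,\qquad \bphi(\xb)=\bpsi(\xb;\mathbf 0).
\]
Thus $\bpsi$ is the gradient of $F$ in $\wb$. Let $\bPhi$ have columns $\bphi(\xb^1),\dots,\bphi(\xb^{TK})$, and let $\Gb=\bPhi^\top\bPhi$. Set
\[
\Lambda=2\sqrt{LT},\qquad \epsilon=\frac1{20\Lambda^4(1+\lambda_0^{-1/2})}.
\]
The regret analysis uses the network only through the following condition on $\btheta_0$.

\begin{condition}\label{cond}
(a) $\Hb/2\preceq\Gb\preceq3\Hb$. (b) For every context $\xb$ and every $\wb$ with $\|\wb\|\le13\sqrt T$,
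\[
\|\bpsi(\xb;\wb)-\bphi(\xb)\|\le\epsilon,\qquad |F(\xb;\wb)-\bphi(\xb)^\top\wb|\le\epsilon\|\wb\|.
\]
\end{condition}

\begin{lemma}\label{lm:init}
If $m\ge\poly(T,K,L,\log(1/\delta),\lambda_0^{-1})$, then Condition~\ref{cond} holds with probability at least $1-\delta/3$.
\end{lemma}

From now on we fix a $\btheta_0$ that satisfies Condition~\ref{cond}. The vector $\wb^*=\bPhi\Gb^{-1}\hb$ satisfies $h(\xb^i)=\bphi(\xb^i)^\top\wb^*$ for all $i$, and $\|\wb^*\|^2=\hb^\top\Gb^{-1}\hb\le B^2$. Let $\bPhi_t$ have columns $\bphi(\xb_{i,a_i})$ for $i\le t$, let $\rb_t=(r_1,\dots,r_t)^\top$, and define
\[
\Vb_t=\lambda\Ib+\bPhi_t\bPhi_t^\top,\qquad \hat\wb_t=\Vb_t^{-1}\bPhi_t\rb_t.
\]
Part (a) of the condition, together with $1\le\lambda\le2$ and $1+3x\le(1+x)^3$ for $x\ge0$, gives
\begin{gather}
1/2\le\|\bphi(\xb^i)\|^2\le3L,\qquad \Ib\preceq\Vb_t\preceq(\lambda+3LT)\Ib\preceq\Lambda^2\Ib,\label{eq:norms}\\
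\log\det(\Vb_t/\lambda)\le\log\det(\Ib+\Gb/\lambda)\le3\Gamma.\label{eq:det}
\end{gather}
Define the event
\[
\cE_t=\{\|\hat\wb_i-\wb^*\|_{\Vb_i}\le3\nu\text{ for all }i\le t\}\in\cF_t.
\]
The next lemma is the usual confidence bound for ridge regression.

\begin{lemma}\label{lm:ridge}
$\Pr(\cE_T)\ge1-\delta/3$.
\end{lemma}

On this event, the trained network is accurate to within a constant multiple of the standard deviation that the algorithm uses. There is no additive error.

\begin{lemma}\label{lm:train}
On $\cE_{t-1}$, for every $k\in[K]$,
\[
|f(\xb_{t,k};\btheta_{t-1})-h(\xb_{t,k})|\le6\nu\sigma_{t,k},\qquad
\sigma_{t,k}\le2\|\bphi(\xb_{t,k})\|_{\Vb_{t-1}^{-1}}.
\]
\end{lemma}

The last lemma turns such accuracy into a bound on the regret of one round.

\begin{lemma}\label{lm:ts}
Let $f_k,h_k,s_k$ be real numbers with $|f_k-h_k|\le6s_k$ for $k\in[K]$. Let $Z_1,\dots,Z_K$ be standard normal, and let $a=\argmax_k(f_k+s_kZ_k)$. Then, with $C_0=1+1/\Pr(Z_1\ge6)$,
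\[
\max_kh_k-\EE h_a\le C_0\Big((1+c_T)\,\EE s_a+T^{-2}\max_ks_k\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $u_t=\|\bphi(\xb_{t,a_t})\|_{\Vb_{t-1}^{-1}}$, which is at most $\sqrt{3L}$ by \eqref{eq:norms}. Put
\[
\beta=2C_0(1+c_T)\nu,\qquad X_t=(\Delta_t-\beta u_t)\ind(\cE_{t-1}).
\]
Since $\nu\ge B\ge1/C_0$, we have $0\le\Delta_t\le2\le\beta$, and so $|X_t|\le\beta\sqrt{3L}$. Lemmas~\ref{lm:train} and~\ref{lm:ts}, with $s_k=\nu\sigma_{t,k}$, give $\EE[X_t\mid\cF_{t-1}]\le\beta\sqrt{3L}/T^2$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta/3$,
\[
\sum_{t=1}^TX_t\le\beta\sqrt{3L}\Big(1+\sqrt{2T\log(3/\delta)}\Big).
\]
Next, $\det\Vb_t=(1+u_t^2)\det\Vb_{t-1}$ and $u_t^2\le(1+u_t^2)\log(1+u_t^2)\le4L\log(1+u_t^2)$. Hence \eqref{eq:det} gives $\sum_tu_t^2\le12L\Gamma$. On $\cE_T$ we have $R_T=\beta\sum_tu_t+\sum_tX_t$, so by the Cauchy--Schwarz inequality
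\[
R_T\le\beta\sqrt{12LT\Gamma}+\beta\sqrt{3L}\Big(1+\sqrt{2T\log(3/\delta)}\Big).
\]
This is the claimed bound, because $\Gamma\le\tilde d\log(1+TK)$. Lemma~\ref{lm:init}, Lemma~\ref{lm:ridge} and the Azuma--Hoeffding inequality each fail with probability at most $\delta/3$.
\end{proof}

\section{Related Work}

The algorithm and the theorem are due to \citet{zhang}. Representing $h$ by the initial gradients, and comparing the trained network with ridge regression, are ideas from the analysis of NeuralUCB by \citet{zhou}. Lemma~\ref{lm:ridge} and the determinant argument above follow \citet{abbasi}. \citet{deb} showed that the bound of \citet{zhang} can be linear in $T$ for some contexts and rewards, and our proof does not change this.

The principle that Thompson Sampling needs to be optimistic only with constant probability goes back to \citet{agrawal}, whose saturated arms are still used in recent analyses \citep[e.g.,][]{roy}. \citet{abeille} avoided saturated arms in linear bandits by using convexity of the optimal value and conditioning on optimistic parameters inside an ellipsoid. \citet{janz} extended their argument to a general regret theorem. \citet{russo} combined optimism with Markov's inequality and an independent copy of the perturbation. Lemma~\ref{lm:ts} is a variant of these arguments in which the point of comparison is simply $\max_kf_k$.

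Stability of deep ReLU networks near initialization was established by \citet{allenzhu} and \citet{zou}; see \citet{li} for sharper recent estimates. From the first two works we take the ideas of counting sign changes and of testing products of weight matrices on sparse vectors. Splitting the coordinates into groups to bound a spectral norm is also from \citet{allenzhu}. Writing a feedforward network as one triangular system is familiar from implicit models \citep{elghaoui}. What we add is the resolvent argument that combines these ideas. It applies directly to the block initialization of NeuralTS, whereas the theorems of \citet{allenzhu} are stated for independent entries. Our proof of kernel concentration makes the layerwise recursion of \citet{jacot} quantitative, and treats the forward pass in the manner of \citet{daniely}. For earlier finite-width results on this kernel, see \citet{arora} and \citet{mohamadi}.

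\section{Conclusions}

We have proved the regret bound for NeuralTS from textbook tools. The bandit part of the proof uses the network only through Condition~\ref{cond} and the size of the diagonal of $\Hb$, so it applies to any model with the same properties. It remains open how far the width can be reduced towards the values used in practice.

\appendix

\section{Proof of Lemmas in Section~\ref{sec:proof}}\label{app:a}

\subsection{Proof of Lemma~\ref{lm:init}}

Here and in Appendix~\ref{app:b} we set
\[
n=m/2,\qquad \alpha=m^{-1/16},\qquad s=\lceil\alpha^3m\rceil=\lceil\alpha^{-13}\rceil.
\]
The notation $O(\cdot)$ hides a factor $\poly(L,T)$, and $m$ is assumed to exceed a suitable $\poly(L,T)$. We call an event \emph{likely} if it fails with probability at most $\poly(m)\,\mathrm e^{-1/\alpha}$.

Fix a context and consider the network at $\btheta_0$. Stack the pre-activations into $\zb=(\zb_1;\dots;\zb_L)\in\RR^N$, where $N=(L-1)m+1$. Let $\Ab$ be the $N\times N$ matrix whose block $(l,l-1)$ is $\Wb_l$ for $2\le l\le L$ and whose other blocks vanish. With $\Db_l=\diag(\ind(\zb_l>0))$, define
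\[
\Db=\diag(\Db_1,\dots,\Db_{L-1},0),\qquad \Qb=(\Ib-\Ab\Db)^{-1},\qquad \Mb=\Qb\Ab.
\]
The inverse exists because $\Ab$ is strictly lower triangular, and $\Qb=\Ib+\Mb\Db$. Let $\ob$ be the last coordinate vector of $\RR^N$. The chain rule gives
\begin{equation}\label{eq:chain}
\mathrm d\zb=\Qb\,(\mathrm d\Wb_l\,\yb_{l-1})_{l\le L},\qquad
\nabla_{\Wb_l}f/\sqrt m=(\Qb^\top\ob)_l\,\yb_{l-1}^\top.
\end{equation}

For an $N\times N$ matrix $\Xb$, let $[\Xb]$ be the largest spectral norm of an $s\times s$ submatrix. Splitting the indices into $q=\lceil N/s\rceil=O(\alpha^{-3})$ groups of size at most $s$ shows that
\begin{equation}\label{eq:split}
\text{any $s$ rows of $\Xb$ form a matrix of norm at most }\sqrt q\,[\Xb],\qquad \|\Xb\|\le q\,[\Xb].
\end{equation}

We need two facts about the initialization. Superscripts indicate the context.

\begin{lemma}\label{lm:forward}
For any $i,j\in[TK]$, it is likely that for all $1\le l<L$,
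\[
\langle\yb_l^i,\yb_l^j\rangle=\bSigma^{(l+1)}_{ij}+O(\alpha),\qquad
\omega_l:=\frac2m\tr(\Db_l^i\Db_l^j)=\kappa'(\bSigma^{(l)}_{ij})+O(\sqrt\alpha),
\]
and that at most $s/2$ hidden coordinates of $\zb^i$ lie in $[-\alpha^{12},\alpha^{12}]$.
\end{lemma}

\begin{lemma}\label{lm:sparse}
For any context, it is likely that $[\Mb]\le\alpha$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:init}]
On the events of these two lemmas, $\|\yb_l\|\le2$ for $l<L$, and \eqref{eq:split} gives $\|\Mb\|,\|\Qb\|=O(\alpha^{-2})$.

\emph{Step 1: the resolvent is stable.} Let $\btheta'=\btheta_0+\wb/\sqrt m$ with $\|\wb\|\le13\sqrt T$, and mark quantities at $\btheta'$ with a prime. Then $\|\Ab'-\Ab\|\le\|\btheta'-\btheta_0\|=O(\alpha^8)$. For a diagonal matrix $\Eb$ with entries in $[0,1]$, put $\Qb_{\Eb}=(\Ib-\Ab'\Eb)^{-1}$ and $\Mb_{\Eb}=\Qb_{\Eb}\Ab'$, so that $\Qb_{\Eb}=\Ib+\Mb_{\Eb}\Eb$. The resolvent identity $\Qb_{\Eb}-\Qb=\Qb_{\Eb}(\Ab'\Eb-\Ab\Db)\Qb$ and its product with $\Ab$ on the right read
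\begin{align}
\Qb_{\Eb}-\Qb&=\Mb_{\Eb}(\Eb-\Db)\Qb+\Qb_{\Eb}(\Ab'-\Ab)\Db\Qb,\label{eq:resQ}\\
\Mb_{\Eb}-\Mb&=\Mb_{\Eb}(\Eb-\Db)\Mb+\Qb_{\Eb}(\Ab'-\Ab)(\Ib+\Db\Mb).\label{eq:resM}
\end{align}
Call $\Eb$ \emph{admissible} if it differs from $\Db$ in at most $s$ entries. In that case \eqref{eq:resM} and \eqref{eq:split} give
\[
[\Mb_{\Eb}]\le\alpha+\alpha[\Mb_{\Eb}]+\big(1+q[\Mb_{\Eb}]\big)\,O(\alpha^6),
\]
and hence $[\Mb_{\Eb}]\le2\alpha$. By \eqref{eq:split} and \eqref{eq:resQ}, every admissible $\Eb$ therefore satisfies
\begin{equation}\label{eq:stable}
\|\Qb_{\Eb}\|=O(\alpha^{-2}),\qquad
\|\ob^\top(\Qb_{\Eb}-\Qb)\|\le2\alpha(1+\alpha\sqrt q)+O(\alpha^4)=O(\sqrt\alpha).
\end{equation}

\emph{Step 2: few neurons flip.} Say that a hidden coordinate $r$ \emph{flips} if $\ind(z_r'>0)\ne\ind(z_r>0)$. This implies $|z_r|\le|z_r'-z_r|$. Obtain $\Eb_0$ from $\Db$ by replacing the entry of each flipped coordinate with the slope $((z_r')^+-z_r^+)/(z_r'-z_r)\in[0,1]$. Subtracting the two forward passes gives
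\[
\zb'-\zb=\Ab'\Eb_0(\zb'-\zb)+\bb,\qquad \bb=\big((\Wb_l'-\Wb_l)\yb_{l-1}\big)_{l\le L}.
\]
Thus $\zb'-\zb=\Qb_{\Eb_0}\bb$, where $\|\bb\|=O(\alpha^8)$.

Suppose that at least $s$ coordinates flip, and let $S$ consist of the first $s$ of them. Let $\Eb$ agree with $\Eb_0$ on $S$ and with $\Db$ elsewhere. Then $\Eb$ is admissible, and it agrees with $\Eb_0$ up to the last index of $S$. Since $\Ab'$ is strictly lower triangular, $\Qb_{\Eb}\bb$ agrees with $\Qb_{\Eb_0}\bb$ on $S$. Lemma~\ref{lm:forward} and \eqref{eq:stable} now give
\[
\alpha^{11/2}/\sqrt2\le\alpha^{12}\sqrt{s/2}\le\|\zb_S\|\le\|(\zb'-\zb)_S\|\le\|\Qb_{\Eb}\bb\|=O(\alpha^6),
\]
which is false for $m\ge\poly(L,T)$. So fewer than $s$ coordinates flip, and both $\Eb_0$ and $\Db'$ are admissible.

Applying \eqref{eq:stable} to $\Eb_0$ gives $\|\yb_l'-\yb_l\|=O(\alpha^6)$. Applying it to $\Db'$, and using \eqref{eq:chain} at $\btheta_0$ and at $\btheta'$, we obtain
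\begin{equation}\label{eq:grad}
\|\bpsi(\xb;\wb)-\bphi(\xb)\|=O(\sqrt\alpha)\qquad\text{for all }\|\wb\|\le13\sqrt T.
\end{equation}

\emph{Step 3: the kernel concentrates.} Fix $i,j$, and let $\bTheta_l=(\partial\zb_l^i/\partial\btheta)(\partial\zb_l^j/\partial\btheta)^\top$ at $\btheta_0$. Then $\bTheta_L=\Gb_{ij}$, and $\|\bTheta_l\|=O(\alpha^{-4})$ by \eqref{eq:chain}. Also $\bTheta_1=\langle\xb^i,\xb^j\rangle\Ib$ and
\[
\bTheta_{l+1}=\langle\yb_l^i,\yb_l^j\rangle\Ib+\Wb_{l+1}\Db_l^i\bTheta_l\Db_l^j\Wb_{l+1}^\top.
\]
By induction, $\Db_l^i\bTheta_l\Db_l^j=\diag(\Xb,\Xb)$ for a matrix $\Xb$ determined by the first $l$ layers. Each diagonal entry of the last term therefore has the form $\frac2n\bm\zeta^\top\Xb\bm\zeta$, where $\bm\zeta\sim N(\mathbf 0,\Ib_n)$ is independent of $\Xb$. This includes the output layer, where the variance is halved and both blocks contribute.

Diagonalize the symmetric part of $\Xb$ and apply Bernstein's inequality \eqref{eq:bern} with $\tau=\alpha^5$. It is then likely that all these entries are within $O(\alpha^5\|\Xb\|)=O(\alpha)$ of $\frac2n\tr\Xb$. That number is a combination of the diagonal entries of $\bTheta_l$, with nonnegative weights that sum to $\omega_l$. Let $\varepsilon_l=\max_r|(\bTheta_l)_{rr}-\tilde\Hb^{(l)}_{ij}|$. Lemma~\ref{lm:forward} and $|\tilde\Hb^{(l)}_{ij}|\le L$ give
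\[
\varepsilon_1=0,\qquad \varepsilon_{l+1}\le\omega_l\varepsilon_l+O(\sqrt\alpha),\qquad \omega_l\le1+1/L.
\]
Hence $|\Gb_{ij}-\tilde\Hb^{(L)}_{ij}|=O(\sqrt\alpha)$.

\emph{Step 4: conclusion.} Take a union bound over all $i,j$. For $m\ge\poly(T,K,L,\log(1/\delta),\lambda_0^{-1})$, with probability at least $1-\delta/3$, we have $\|\Gb-\tilde\Hb^{(L)}\|\le\lambda_0/2$ and the error in \eqref{eq:grad} is at most $\epsilon$ for every context.

By induction on $l$, the matrices $\bSigma^{(l)}$ and $(\kappa'(\bSigma^{(l)}_{ij}))_{ij}$ are second-moment matrices, so they are positive semidefinite. Entrywise products preserve this property, so $\mathbf 0\preceq\bSigma^{(L)}\preceq\tilde\Hb^{(L)}$. Thus $\Hb\preceq\tilde\Hb^{(L)}\preceq2\Hb$, and part (a) follows from $\Hb\succeq\lambda_0\Ib$.

The first inequality of part (b) is \eqref{eq:grad}. For the second, induction on the layers shows that the segment from $\mathbf 0$ to $\wb$ splits into finitely many intervals, in whose interiors the activation pattern is constant. So the continuous function $\tau\mapsto F(\xb;\tau\wb)$ is piecewise polynomial, with derivative $\bpsi(\xb;\tau\wb)^\top\wb$. Integrate over $[0,1]$ and use $F(\xb;\mathbf 0)=0$.
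\end{proof}

\begin{remark}
Step 3 shows that, for this initialization, $\Gb$ tends to $\tilde\Hb^{(L)}$. Lemma~C.5 of \citet{zhang} gives the limit as $\Hb$, which corresponds to output weights of variance $1/m$ rather than $2/m$. The theorem is unaffected, since Condition~\ref{cond}(a) allows constant factors.
\end{remark}

\subsection{Proof of Lemma~\ref{lm:ridge}}

\begin{proof}
We use the method of mixtures, as in \citet{abbasi}. Let $\mathbf s_t=\sum_{i\le t}\xi_i\bphi(\xb_{i,a_i})$. For each fixed $\vb$, the process $\exp(\vb^\top\mathbf s_t-R^2\|\bPhi_t^\top\vb\|^2)$ is a supermartingale. So is its average over $\vb\sim N(\mathbf 0,\Ib/(2\lambda R^2))$, which equals
\[
\det(\Vb_t/\lambda)^{-1/2}\exp\big(\|\mathbf s_t\|^2_{\Vb_t^{-1}}/(4R^2)\big).
\]
A nonnegative supermartingale that starts at $1$ ever exceeds $3/\delta$ with probability at most $\delta/3$. Outside this event, \eqref{eq:det} gives, for all $t\le T$,
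\[
\|\mathbf s_t\|^2_{\Vb_t^{-1}}\le R^2\big(6\Gamma+4\log(3/\delta)\big)\le6(\nu-B)^2.
\]
Since $\hat\wb_t-\wb^*=\Vb_t^{-1}(\mathbf s_t-\lambda\wb^*)$, we get $\|\hat\wb_t-\wb^*\|_{\Vb_t}\le\sqrt6(\nu-B)+\sqrt\lambda B\le3\nu$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:train}}

\begin{proof}
We first show by induction on $t$ that
\begin{equation}\label{eq:five}
\|\wb_t-\wb^*\|_{\Vb_t}\le5\nu\qquad\text{on }\cE_t.
\end{equation}
This holds for $t=0$, because $\wb_0=\mathbf 0$ and $\|\wb^*\|\le\nu$. Let $t\ge1$. On $\cE_t$ we have $\|\hat\wb_t\|\le4\nu$. The matrix $\bPhi_t^\top\bPhi_t$ is a principal submatrix of $\Gb\succeq(\lambda_0/2)\Ib$, and $\bPhi_t\rb_t=\Vb_t\hat\wb_t$. Hence $\|\rb_t\|\le6\nu\Lambda^2\lambda_0^{-1/2}$.

Let $\fb(\vb)$ have entries $F(\xb_{i,a_i};\vb)$ and let $\bPsi(\vb)$ have columns $\bpsi(\xb_{i,a_i};\vb)$, for $i\le t$. In the rescaled parameter, gradient descent has step size $\gamma=m\eta=C_1/(\lambda+LT)$, and the gradient of \eqref{eq:loss} at $\vb$ is
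\[
\bPsi(\vb)(\fb(\vb)-\rb_t)+\lambda\vb=\Vb_t(\vb-\hat\wb_t)+\eb(\vb),
\]
where
\[
\eb(\vb)=(\bPsi(\vb)-\bPhi_t)(\fb(\vb)-\rb_t)+\bPhi_t(\fb(\vb)-\bPhi_t^\top\vb).
\]
Let $\|\vb\|\le13\nu$. Since $\nu\le\sqrt T$, Condition~\ref{cond}(b) gives $\|\bPsi(\vb)-\bPhi_t\|\le\epsilon\sqrt T$ and $\|\fb(\vb)-\bPhi_t^\top\vb\|\le13\nu\epsilon\sqrt T$. As $\|\bPhi_t\|\le\Lambda$, we also have $\|\fb(\vb)\|\le26\nu\Lambda$. By $\sqrt T\le\Lambda/2$ and the choice of $\epsilon$,
\[
\|\eb(\vb)\|\le\epsilon\sqrt T\,\nu\big(39\Lambda+6\Lambda^2\lambda_0^{-1/2}\big)\le\nu/\Lambda.
\]

The iterates satisfy $\vb_{j+1}-\hat\wb_t=(\Ib-\gamma\Vb_t)(\vb_j-\hat\wb_t)-\gamma\eb(\vb_j)$. Here $\|\Ib-\gamma\Vb_t\|\le1-\gamma\lambda$, by \eqref{eq:norms} and $C_1\le1/3$. The starting point $\vb_0\in\{\mathbf 0,\wb_{t-1}\}$ is within $5\nu$ of $\wb^*$, hence within $8\nu$ of $\hat\wb_t$. Induction on $j$ gives
\[
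\|\vb_j-\hat\wb_t\|\le8\nu(1-\gamma\lambda)^j+\nu/\Lambda,
\]
because this inequality implies $\|\vb_j\|\le13\nu$, so that the bound on $\eb(\vb_j)$ applies at the next step. Our condition on $J$ gives $(1-\gamma\lambda)^J\le1/(8\Lambda)$. Thus $\|\wb_t-\hat\wb_t\|_{\Vb_t}\le\Lambda\|\vb_J-\hat\wb_t\|\le2\nu$, which proves \eqref{eq:five}.

Now work on $\cE_{t-1}$, and abbreviate $\Ub=\Ub_{t-1}$, $\Vb=\Vb_{t-1}$, $\xb=\xb_{t,k}$ and $u=\|\bphi(\xb)\|_{\Vb^{-1}}$. By \eqref{eq:five}, $\|\wb_i\|\le6\nu$ for all $i<t$. So $\Ub=\lambda\Ib+\bPsi\bPsi^\top$, where the matrix $\bPsi$ with columns $\bpsi(\xb_{i,a_i};\wb_i)$ satisfies $\|\bPsi-\bPhi_{t-1}\|\le\epsilon\sqrt T\le0.01$. Since $\|\vb\|_{\Ub}$ is the Euclidean norm of $(\sqrt\lambda\vb;\bPsi^\top\vb)$, and likewise for $\Vb$,
\[
\big|\|\vb\|_{\Ub}-\|\vb\|_{\Vb}\big|\le0.01\|\vb\|\le0.01\|\vb\|_{\Vb}\qquad\text{for all }\vb.
\]
By duality, the ratio of $\|\cdot\|_{\Ub^{-1}}$ to $\|\cdot\|_{\Vb^{-1}}$ lies in $[1/1.01,1/0.99]$. Moreover, $u\ge1/(2\Lambda)$ by \eqref{eq:norms}, so $\|\bpsi(\xb;\wb_{t-1})-\bphi(\xb)\|_{\Vb^{-1}}\le\epsilon\le0.01u$. Therefore
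\[
0.9u\le\sigma_{t,k}=\sqrt\lambda\,\|\bpsi(\xb;\wb_{t-1})\|_{\Ub^{-1}}\le2u.
\]
Finally, Condition~\ref{cond}(b) and \eqref{eq:five} give
\[
|F(\xb;\wb_{t-1})-h(\xb)|\le6\nu\epsilon+|\bphi(\xb)^\top(\wb_{t-1}-\wb^*)|\le5.1\nu u\le6\nu\sigma_{t,k}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lm:ts}}

\begin{proof}
Let $k^*$ maximize $h_k$, and let $\bar f=\max_kf_k$. If $Z_{k^*}\ge6$, then
\[
\bar f+s_aZ_a^+\ge f_a+s_aZ_a\ge f_{k^*}+6s_{k^*}\ge h_{k^*}.
\]
This event has probability $1/(C_0-1)$, so Markov's inequality gives $h_{k^*}-\bar f\le(C_0-1)\EE[s_aZ_a^+]$. On the other hand, the $Z_k$ are centered, so
\[
\bar f\le\EE\max_k(f_k+s_kZ_k)=\EE[f_a+s_aZ_a]\le\EE h_a+6\EE s_a+\EE[s_aZ_a^+].
\]
Adding the two bounds gives $h_{k^*}-\EE h_a\le6\EE s_a+C_0\EE[s_aZ_a^+]$. To finish, use $C_0\ge6$ and $Z_a^+\le c_T+\sum_kZ_k\ind(Z_k>c_T)$. The last sum has mean $K\mathrm e^{-c_T^2/2}/\sqrt{2\pi}\le T^{-2}$.
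\end{proof}

\section{Proof of Auxiliary Lemmas in Appendix~\ref{app:a}}\label{app:b}

We use two textbook facts. The first is Bernstein's inequality \citep[Section~2.8]{vershynin}. If $Y_1,\dots,Y_n$ are independent and $\EE\exp(|Y_r|/b)\le2$ for each $r$, then
\begin{equation}\label{eq:bern}
\Pr\bigg(\Big|\frac1n\sum_{r=1}^n(Y_r-\EE Y_r)\Big|>\tau b\bigg)\le2\mathrm e^{-cn\tau^2}\qquad(0<\tau\le1).
\end{equation}
The hypothesis holds with an absolute constant $b$ if $|Y_r|\le2$, or if $|Y_r|\le2|uv|$ for standard normal variables $u$ and $v$.

The second fact is a net bound \citep[Sections~4.2 and~4.4]{vershynin}. There is a set $\mathcal N$ of at most $9^s$ unit vectors in $\RR^s$ such that every $s\times s$ matrix $\Xb$ satisfies $\|\Xb\|\le2\max_{\ub,\vb\in\mathcal N}|\ub^\top\Xb\vb|$.

\subsection{Proof of Lemma~\ref{lm:forward}}

\begin{proof}
Let $\varrho_l$ be the cosine of the angle between $\yb_l^i$ and $\yb_l^j$. Condition on the first $l-1$ layers, and suppose that $\yb_{l-1}^i$ and $\yb_{l-1}^j$ are nonzero. The pairs
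\[
(u_r,v_r)=\sqrt n\,\big(z^i_{l,r}/\|\yb^i_{l-1}\|,\ z^j_{l,r}/\|\yb^j_{l-1}\|\big),\qquad r\in[n],
\]
are independent Gaussian pairs with standard normal marginals and correlation $\varrho_{l-1}$. The other $n$ neurons of the layer are copies of these. By \eqref{eq:bern}, it is likely that
\begin{align*}
\frac{\langle\yb_l^i,\yb_l^j\rangle}{\|\yb_{l-1}^i\|\|\yb_{l-1}^j\|}&=\frac2n\sum_ru_r^+v_r^+=\kappa(\varrho_{l-1})+O(\alpha),\\
\omega_l&=\frac2n\sum_r\ind(u_r>0,v_r>0)=\kappa'(\varrho_{l-1})+O(\alpha),
\end{align*}
and that $|u_r|\le\alpha^4$ for at most $2\alpha^4n$ indices $r$.

Apply this layer by layer to the pairs $(i,i)$, $(j,j)$ and $(i,j)$. The first two show that all activation norms are $1+O(\alpha)$, and in particular nonzero. The third then gives $\varrho_l=\kappa(\varrho_{l-1})+O(\alpha)$. Since $\kappa$ is $1$-Lipschitz, the errors add, and $\varrho_l=\bSigma^{(l+1)}_{ij}+O(\alpha)$. This proves the first estimate. The second follows from the H\"older continuity of $\kappa'$. Finally, $|z^i_{l,r}|\le\alpha^{12}$ implies $|u_r|\le\alpha^4$, so there are at most $2L\alpha^4m\le s/2$ such coordinates in all.
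\end{proof}

\subsection{Proof of Lemma~\ref{lm:sparse}}

\begin{proof}
Fix unit vectors $\ub,\vb\in\RR^N$. Since $\Mb=\Ab+\Ab\Db\Ab+\cdots$, the number $\ub^\top\Mb\vb$ is a sum of at most $L^2$ terms of the form
\begin{equation}\label{eq:term}
\pm\,\bar\ub^\top\bar\Wb_l(\bar\Db_{l-1}\bar\Wb_{l-1})\cdots(\bar\Db_{k+1}\bar\Wb_{k+1})\bar\vb,\qquad 1\le k<l\le L.
\end{equation}
Here $\Db_j=\diag(\bar\Db_j,\bar\Db_j)$, and $\bar\ub,\bar\vb$ are subvectors of $\ub,\vb$.

Condition on the first $j-1$ layers, and let $\bb$ be a vector determined by them. If $\yb_{j-1}=\mathbf 0$, then $\bar\Db_j=\mathbf 0$. Otherwise,
\[
\|\bar\Db_j\bar\Wb_j\bb\|^2=\|\bb\|^2\cdot\frac1n\sum_{r=1}^n2\zeta_r^2\,\ind(\zeta_r'>0),
\]
where the $(\zeta_r,\zeta_r')$ are independent Gaussian pairs with standard normal marginals. Each summand has mean $1$, by symmetry under a simultaneous change of both signs. By \eqref{eq:bern}, the squared norm therefore grows by a factor of at most $1+\alpha$, except with probability $2\mathrm e^{-c\alpha^2n}$.

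Outside these exceptional events, $\bar\Wb_l$ in \eqref{eq:term} acts on a vector of norm at most $2$. Given the first $l-1$ layers, the term is then a centered Gaussian of variance at most $8/n$. It exceeds $\alpha/(2L^2)$ in absolute value with probability at most $2\exp(-\alpha^2n/(64L^4))$. Hence
\[
\Pr\big(|\ub^\top\Mb\vb|>\alpha/2\big)\le2L^3\exp(-c\alpha^{-14}/L^4).
\]
Place a copy of $\mathcal N$ on every set of $s$ coordinates. This produces at most $(9N)^{2s}=\exp(O(\alpha^{-13}\log m))$ pairs $(\ub,\vb)$. A union bound over these pairs shows that $[\Mb]\le\alpha$ is likely.
\end{proof}

\end{document}
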